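# Distributional Treatment Effects in Arbitrary Randomized Experiments: The Price of Going Beyond the Average

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what an experiment that can estimate average effects is guaranteed to reveal about distributional effects. We allow any design, any pattern of interference and any estimator. Our main result is a separation. On some networks, every bounded average effect, and the distributional treatment effect at every fixed threshold, can be estimated with arbitrarily small error. Yet no design and no estimator can recover the distributional effect uniformly, or locate the medians of both arms. We then identify, within a factor of $\sqrt{\pi/2}$, the worst-case cost of any family of distributional parameters relative to the average effect. The cost is a factorization norm. It is finite exactly for families controlled by a bounded kernel, and logarithmic in the number of outcome levels for distribution functions. Finally, we find the sharp worst-case gain from machine learning adjustment. Predictions with Brier score $b$ reduce the error at each threshold from $\sigma$ to $\sigma\sqrt b$. The optimal uniform error is of order $\sigma\log(1+b/\sigma)$ for experiments with nonnegative weights, and of order $b$ in general.

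## 1 Introduction

Experimenters often want to know how a treatment changes the distribution of an outcome. The standard approach reduces this question to one about averages. The Distributional Treatment Effect (DTE) at a threshold $y$ is the Average Treatment Effect (ATE) for the outcome $\mathbf 1\{Y\le y\}$, so one runs an ATE estimator at every threshold. Byambadalai, Oka and Yasui (2024) combine this reduction with machine learning adjustment. They obtain variance reduction at each threshold and a limit theorem for the whole curve, at the same rate as for the ATE.

Their analysis is for independent observations. They name three limitations: it excludes interference, it needs predictive covariates, and it takes the design as given. For averages, there is now a large literature on all three. It is natural to expect that this literature transfers to distributions. Monotonicity turns pointwise convergence of distribution functions into uniform convergence, so a good experiment for averages should be a good experiment for distributions.

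We show that this expectation is false in general, and we find the extent to which it holds. There are three contributions.

First, **distributions can be impossible to estimate when averages are easy** (Theorem 5.1). Under ordinary neighborhood interference, all bounded averages can have error $\varepsilon$ while every design and estimator has uniform DTE error at least $1/4-\varepsilon$, with probability $1-\varepsilon$.

Second, **we determine the price of every distributional parameter** (Theorems 4.1 and 5.2). For a class $\mathcal F$ of functions of the outcome, let $R_{\mathcal F}$ be the minimax error in estimating the effects on all of $\mathcal F$. Then
$$\Gamma(\mathcal F)\ \le\ \sup_{\text{experiments}}\frac{R_{\mathcal F}}{R_{\rm ATE}}\ \le\ \sqrt{\pi/2}\;\Gamma(\mathcal F),$$
where $\Gamma$ is a factorization norm. In each experiment, one set of weights achieves the upper bound for all classes.

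Third, **we find how much of the variance reduction from machine learning survives for the whole curve** (Theorems 4.2 and 5.3). Under a variance guarantee alone, prediction accuracy enters the worst-case uniform error only through a logarithm, even for nonnegative weights. A guarantee on any higher moment restores a polynomial gain.

Section 2 discusses related work, and Section 3 sets up the problem. Section 4 gives estimators and upper bounds. Section 5 gives the lower bounds, which are the main part of the paper. Section 6 concludes. All proofs are in the Appendix.

## 2 Related Work

**Regression Adjustment for Distributions.** The method of Byambadalai et al. (2024) has been extended to covariate-adaptive randomization (Byambadalai et al., 2025) and to partially observed outcomes (Hirata et al., 2026). Adjusted distribution functions need not be monotone. This can be addressed by rearrangement (Chernozhukov et al., 2010) or by nonnegative weights (Lou et al., 2026). These works do not treat general designs under interference.

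**Design-Based Minimax Theory.** We use the exposure framework of Aronow and Samii (2017). Kandiros et al. (2024) construct designs with variance guarantees on arbitrary networks. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) study the minimax risk of scalar linear estimands. Chen, Valiant and Valiant (2020) compute near-optimal weights for a mean under an arbitrary sampling design, and our weights solve their semidefinite program. We take the risk for the mean as given and ask what it implies for distributions.

**Uniform Laws for Complex Designs.** Bonnéry et al. (2012), Boistard et al. (2017) and Han and Wellner (2021) give conditions for the uniform convergence of sample distribution functions and Horvitz–Thompson processes. See also the comment on the last paper in arXiv:2612.07735. Those results concern particular estimators. Our lower bounds cover all estimators and all designs on the given network.

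**Techniques.** The constant $\pi/2$ comes from the Gaussian sign argument for the positive semidefinite Grothendieck inequality (Nesterov, 1998). The logarithm for thresholds is that of the Rademacher–Menshov inequality and the triangular projection (Kwapień and Pełczyński, 1970; Mathias, 1993). Our results have analogues in differential privacy. There, factorization norms govern linear queries (Edmonds et al., 2020), and thresholds on infinite domains cannot be learned (Bun et al., 2015; Alon et al., 2019).

The lower bounds borrow four devices:

- averaging at a random scale (Drucker, 2013; Qiao and Valiant, 2019);
- increasing random sequences with indistinguishable subsequences (Jakobsen et al., 2016);
- tensorization of maximal correlation (Witsenhausen, 1975);
- analytic extrapolation in a noise parameter (Moitra and Saks, 2013).

The new steps are the nested construction in Lemma C.5 and its realization on a network in Proposition C.2.

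## 3 Setup and Parameters

### 3.1 Setup and Notation

There are $n$ units with fixed potential outcomes $Y_i(1),Y_i(0)\in\mathcal Y$. An assignment $W$ is drawn from a known distribution on a finite set, called the *design*. Each assignment $w$ determines disjoint sets $A_1(w),A_0(w)\subset[n]$, and we observe $Y_i(a)$ for $i\in A_a(w)$. Outcomes under other exposures are unrestricted, so they carry no information and we ignore them. An *experiment* consists of these sets and a design.

Our lower bounds use only the following special case. A *network* is an undirected graph on the units. Assignments are vectors $w\in\{0,1\}^n$, and $i\in A_a(w)$ when $i$ and all its neighbors are assigned $a$.

Let $I=[n]\times\{0,1\}$. For $j=(i,a)$, write $Y_j=Y_i(a)$ and $c_j=(2a-1)/n$. Let $A(w)\subset I$ be the observed indices, and put $\|g\|_n^2=n^{-1}\sum_{j\in I}g_j^2$.

**Definition 3.1.** *Weights* are vectors $v(w)\in\mathbb R^I$ that vanish outside $A(w)$. Put $e=v(W)-c$. The weights have *error level* $\sigma$ if
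$$E\,(e^\top g)^2\le\sigma^2\|g\|_n^2\qquad\text{for all }g\in\mathbb R^I. \tag{1}$$
They are *nonnegative* if $c_jv_j(w)\ge0$ for all $j$ and $w$.

Inequality (1) is the usual form of a design-based variance guarantee. With fair coin flips and no interference, the Horvitz–Thompson weights are nonnegative and have $\sigma=\sqrt{2/n}$.

### 3.2 Parameters of interest

For $f:\mathcal Y\to\mathbb R$, the effect on $f$ is $\Delta(f)=\sum_jc_jf(Y_j)$. For a class $\mathcal F$, write $\|\Delta\|_{\mathcal F}=\sup_{f\in\mathcal F}|\Delta(f)|$ and
$$R_{\mathcal F}=\inf_{\hat\Delta}\ \sup_{Y\in\mathcal Y^I}\big(E\|\hat\Delta-\Delta\|_{\mathcal F}^2\big)^{1/2}.$$
The infimum is over all functions of the assignment and the observed outcomes. The benchmark $R_{\rm ATE}$ is the case $\mathcal Y=[-1,1]$, $f(y)=y$. For a network $G$, we write $R_{\mathcal F}(G)$ for the infimum of $R_{\mathcal F}$ over all designs. At least $n$ potential outcomes are always unobserved, so $R_{\rm ATE}(G)\ge n^{-1/2}>0$.

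**Definition 3.2.** $\Gamma(\mathcal F)$ is the infimum of the numbers $C$ for which there is a map $\phi$ from $\mathcal Y$ to the unit ball of a Hilbert space such that every $f\in\mathcal F$ has the form
$$f(y)=\alpha_f+\langle h_f,\phi(y)\rangle,\qquad \alpha_f\in\mathbb R,\quad\|h_f\|\le C. \tag{2}$$

This is the $\gamma_2$ factorization norm, taken modulo constants. It is finite exactly when the distance between distributions defined by $\mathcal F$ is dominated by the maximum mean discrepancy of a bounded kernel.

**Example 1: Distributional Treatment Effect.** Let $F_a$ be the distribution function of $Y_1(a),\dots,Y_n(a)$. Threshold functions give $\Delta(y)=F_1(y)-F_0(y)$, and we call the corresponding risk $R_{\rm DTE}$. If the outcome has $m$ levels, then $|\Gamma-\pi^{-1}\log m|\le1$ by Lemma B.2. On the real line, $\Gamma=\infty$.

**Example 2: Probability Treatment Effect.** For the indicators of any number of disjoint bins, $\Gamma\le1$. To see this, map the bins to orthonormal vectors.

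**Example 3: Integrated Distributional Effect.** On $[-1,1]$, take $f(y)=\int_{-1}^1u(t)\mathbf 1\{y\le t\}\,dt$ with $|u|\le1$. Then $\|\Delta\|_{\mathcal F}=\int|\Delta(t)|\,dt$. The map $\phi(y)=2\cdot\mathbf 1\{y\le\cdot\}-1$ into $L^2(dt/2)$ shows that $\Gamma\le1$.

## 4 Regression-Adjusted Estimator

We begin without covariates. Choose the weights to minimize $\max_KE\,e^\top Ke$, where $K$ ranges over positive semidefinite matrices with diagonal at most one. Given a representation (2), estimate $\Delta(f)$ by $\sum_jv_j(W)\{f(Y_j)-\alpha_f\}$.

**Theorem 4.1 (From averages to distributions).** *In every experiment and for every class $\mathcal F$,*
$$R_{\mathcal F}\le\sqrt{\pi/2}\;\Gamma(\mathcal F)\,R_{\rm ATE}.$$
*For a real outcome with $m\le\infty$ possible levels,*
$$R_{\rm DTE}\le\sqrt{\pi/2}\,\big(1+\pi^{-1}\log\min\{m,2n\}\big)R_{\rm ATE}. \tag{3}$$

Thus Examples 2 and 3 never cost more than $1.26\,R_{\rm ATE}$. The grid of 201 thresholds used by Byambadalai et al. (2024) never costs more than $3.4\,R_{\rm ATE}$.

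**Adjustment.** Suppose that a learner, trained before the assignment, supplies a predicted distribution function $\gamma_j$ for each $Y_j$. We say that the predictions have *Brier score at most $b$* if
$$\sup_y\ \frac1n\sum_{j\in I}\big(\mathbf 1\{Y_j\le y\}-\gamma_j(y)\big)^2\le b. \tag{4}$$
For any weights, the regression-adjusted estimator is
$$\hat\Delta^{\rm adj}(y)=\sum_jc_j\gamma_j(y)+\sum_jv_j(W)\big(\mathbf 1\{Y_j\le y\}-\gamma_j(y)\big).$$
With difference-in-means weights, this is the formula of Byambadalai et al. (2024).

**Theorem 4.2 (Efficiency gain).** *Suppose that (1) and (4) hold with $\sigma,b\in(0,1]$, and let $Z=\hat\Delta^{\rm adj}-\Delta$.*

*(a) For each $y$, $\ \|Z(y)\|_{L^2}\le\sigma\sqrt b$.*

*(b) If the weights are nonnegative, then $\big\|\sup_y|Z(y)|\big\|_{L^2}\le C\sigma\log(2+b/\sigma)$ for an absolute constant $C$.*

*(c) If $\|e^\top g\|_{L^q}\le\sigma\|g\|_n$ for some $q>2$ and all $g$, then $\big\|\sup_y|Z(y)|\big\|_{L^q}\le C_q\,\sigma\,b^{1/2-1/q}$.*

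Independent fair coin flips satisfy the condition in (c) for every $q$, with $\sigma$ of order $\sqrt{q/n}$. Part (b) gives a much smaller gain, and it excludes negative weights. The next section shows that no estimator can remove either restriction.

## 5 Minimax Lower Bounds

**Theorem 5.1 (Averages are estimable, distributions are not).** *For every $\varepsilon\in(0,1/4)$ there is a network with the following properties.*

*(a) Some design has weights of error level $\varepsilon$. Hence the ATE of any outcome in $[-1,1]$, and the DTE of any real outcome at any fixed threshold, can be estimated with root mean squared error at most $\sqrt2\,\varepsilon$.*

*(b) There is a finitely supported prior on real potential outcomes, under which $F_0$ and $F_1$ have no jump larger than $\varepsilon$, such that every design and all estimators $\hat\Delta,\hat y_0,\hat y_1$ satisfy*
$$P\Big(\sup_y|\hat\Delta(y)-\Delta(y)|\le\tfrac14-\varepsilon\Big)\le\varepsilon,$$
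$$P\Big(\max_{a}\big|F_a(\hat y_a)-\tfrac12\big|\le\delta\Big)\le2\delta+\varepsilon\qquad\text{for all }\delta\ge0 .$$

One randomly chosen unit has rank within $\delta$ of the median with probability about $2\delta$. The proof shows that, under every assignment, the entire experiment does essentially no better than this in at least one arm.

**Remark 5.2** (Monotone corrections). On this network, $F_0$ and $F_1$ have pointwise accurate estimators, but they cannot both have monotone ones. Indeed, a monotone estimator with pointwise error $s$ has uniform error at most $1/k+s\sqrt{2k}$ for every $k$. This follows by comparing at the $k$-quantiles and their left limits. Every monotone correction, including rearrangement, must therefore destroy the pointwise guarantee.

The proof has two parts. We first construct a random signed measure whose distribution function rises and falls on many nested scales. The rise at any one scale could be the truth, and all the other scales would then be noise that no fixed average detects. A Ramsey argument makes the true scale unidentifiable. We then show that such a signed measure can be produced by weighting a network experiment, in which no assignment reveals appreciably more about both arms.

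The second part applies to other reduced problems as well, and gives the next two theorems.

**Theorem 5.2 (The price of a distributional parameter).** *For every set $\mathcal Y$ and every class $\mathcal F$ of real functions on $\mathcal Y$,*
$$\Gamma(\mathcal F)\le\sup_{\text{networks }G}\frac{R_{\mathcal F}(G)}{R_{\rm ATE}(G)}\le\sqrt{\pi/2}\;\Gamma(\mathcal F).$$

So a family of distributional effects can always be estimated at the ATE rate if and only if a bounded kernel controls it. Finite VC dimension is sufficient under independent sampling, but not here. For the DTE with $m$ levels, the price lies between $\pi^{-1}\log m-1$ and $(2\pi)^{-1/2}\log m+1.26$.

**The value of predictions.** Consider the minimax uniform DTE risk over the real outcomes that satisfy (4). Let $\Psi(\sigma,b)$ be its supremum over all predictions and all experiments that have weights of error level $\sigma$. Let $\Psi_+(\sigma,b)$ be the supremum when those weights must be nonnegative.

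**Theorem 5.3 (Sharp limits of variance reduction).** *For $\sigma,b\in(0,1]$, up to absolute constants,*
$$\Psi_+(\sigma,b)\asymp\sigma\log(1+b/\sigma),\qquad\Psi(\sigma,b)\asymp b .$$
*Both lower bounds are attained on networks, and they hold there for every design.*

For example, let $b=\sqrt\sigma$. Adjustment lowers the error at each threshold to $\sigma^{5/4}$. With nonnegative weights, the worst-case uniform error remains of order $\sigma\log(1/\sigma)$, as it is without informative predictions. With general weights it is of order $b$, which the predictions achieve with no experiment at all. These bounds cover all estimators, including those that retrain or cross-fit on the experimental data.

## 6 Conclusion

A guarantee for average effects always transfers to histograms, integrated effects and kernel distances. It transfers to distribution functions with $m$ levels at a cost of order $\log m$. For unrestricted real outcomes it need not give even uniform consistency. Nonnegative weights restore consistency, and higher moment bounds restore a polynomial gain from machine learning.

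The results have three limitations. First, the lower bounds concern worst-case networks, and a particular experiment may do much better. Second, the networks in Theorem 5.1 are very large. By (3) they must have at least $e^{c/\varepsilon}$ units for small $\varepsilon$. Our use of Ramsey's theorem gives far more, and the smallest possible size is open. Third, we treat single-stage designs, in which the assignment does not depend on observed outcomes.

# Appendix

Section A collects notation. Section B proves the results of Section 4, and Section C proves those of Section 5.

## A Summary of Notation

| Symbol | Meaning |
|---|---|
| $c,\ v,\ e$ | target coefficients, weights, and $e=v(W)-c$ |
| $\sigma,\ b$ | error level (1) and Brier score (4) |
| $\mu g$ or $\mu(g)$ | integral of $g$ against a possibly signed measure $\mu$ |
| $\delta_y$ | point mass at $y$ |
| TV | total variation distance |
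| garbling of $U$ | a variable generated from $U$ and independent randomness |

Other symbols introduced within a proof are local to that proof.

## B Key Tools and Proofs for Section 4

### B.1 Key tools

**Lemma B.1.** *The weights chosen in Section 4 satisfy $E\,e^\top Ke\le\frac\pi2R_{\rm ATE}^2$ for every positive semidefinite $K$ with diagonal at most one.*

*Proof.* Discard assignments of probability zero. The function $E\,e^\top Ke$ is convex in $v$ and linear in $K$, and $K$ ranges over a compact convex set. Its maximum over $K$ is coercive in $v$. By the minimax theorem, it suffices to bound $\min_vE\,e^\top Ke$ for each fixed $K$. Increasing the diagonal only increases this quantity, so assume $K_{jj}=1$.

Let $\xi\sim N(0,K)$, and use the prior $Y_j=\operatorname{sign}\xi_j$. Fix $w$, and put $D=c^\top\xi-E[c^\top\xi\mid\xi_{A(w)}]$. Then $ED^2=\min_{v(w)}(v(w)-c)^\top K(v(w)-c)$. The variable $D$ is centered and independent of the observed outcomes, and $E[Y_jD]=\sqrt{2/\pi}\,E[\xi_jD]$. So every estimator $\hat\tau$ satisfies
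$$E[(c^\top Y-\hat\tau)D]=\sqrt{2/\pi}\;ED^2 .$$
By Cauchy–Schwarz, $E(c^\top Y-\hat\tau)^2\ge\frac2\pi ED^2$. Average over $w$, and bound the Bayes risk by the minimax risk. ∎

**Lemma B.2.** *For thresholds on $[m]$, $\ \pi^{-1}\log m-\frac12\le\Gamma\le\pi^{-1}\log m+1$. The upper bound holds with $\alpha_f=\frac12$.*

*Proof.* This is essentially the computation of Mathias (1993). Assume $m\ge2$ and let $\omega_k=(2k-1)\pi/m$. Fourier inversion gives, for $0\le s\le m$ and $t\in[m]$,
$$M_{st}:=\mathbf 1\{t\le s\}-\frac12=\frac1m\sum_{k=1}^m\frac{\exp(\mathrm i\omega_k(s-t))}{1-\exp(-\mathrm i\omega_k)}.$$
This is a representation (2) with constant $g_m=(2m)^{-1}\sum_k\csc(\omega_k/2)$. The two end terms contribute at most $1$. By convexity, the others contribute at most $(2\pi)^{-1}\int_{\pi/m}^{\pi-\pi/m}\csc x\,dx\le\pi^{-1}\log m$.

Conversely, $g_m\ge\frac2\pi\sum_{k\le m/2}(2k-1)^{-1}\ge\pi^{-1}\log m$. The matrix $M=(M_{st})_{s,t\in[m]}$ has trace norm $mg_m$. Let $P$ be the projection orthogonal to the constants. A representation (2) with constant $C$ shows that $MP$ has trace norm at most $mC$. The matrix $M-MP$ has rank one and entries bounded by $\frac12$, so its trace norm is at most $m/2$. Hence $C\ge g_m-\frac12$. ∎

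### B.2 Proof of Theorem 4.1

Since $\sum_jc_j=0$, the estimation error at $f$ is $\langle h_f,\sum_je_j\phi(Y_j)\rangle$. Its squared supremum is at most $C^2e^\top Ke$, where $K$ is the Gram matrix of the vectors $\phi(Y_j)$. Apply Lemma B.1.

For (3), use the estimator $\sum_jv_j(\mathbf 1\{Y_j\le y\}-\frac12)$, which does not depend on the set of levels. Any fixed $Y$ has at most $\min\{m,2n\}$ distinct values, and Lemma B.2 applies to them. ∎

### B.3 Proof of Theorem 4.2

We have $Z(y)=e^\top r(y)$ with $r_j(y)=\mathbf 1\{Y_j\le y\}-\gamma_j(y)$. This gives (a).

Reparametrize by $h=(4n)^{-1}\sum_j(\mathbf 1\{Y_j\le y\}+\gamma_j(y))$, interpolating linearly across jumps. Then $r_j=\alpha_j-\beta_j$, where $\alpha_j,\beta_j:[0,1]\to[0,1]$ are continuous and nondecreasing, and $n^{-1}\sum_j(\alpha_j+\beta_j)(h)=4h$. By convexity and monotonicity,
$$\|r(h)\|_n^2\le b,\qquad\|r(h)-r(h')\|_n^2\le4|h-h'|.$$

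Suppose that the moment bound holds for some $q\ge2$. Choose $l_0$ with $b/2<2^{-l_0}\le b$. The maximum of $|Z|$ on the grid of mesh $2^{-l_0}$ has $L^q$ norm at most
$$(2^{l_0}+1)^{1/q}\sigma\sqrt b\le2\sigma b^{1/2-1/q}.$$
The largest increment of $Z$ between neighbors in the grid of mesh $2^{-l}$ has $L^q$ norm at most $2\sigma2^{-l(1/2-1/q)}$. For $q>2$, summing over $l>l_0$ proves (c).

For (b), take $q=2$. Enlarging $b$ if necessary, assume $b\ge\sigma$. Stop the sum at the level $l_1$ with $\sigma/2<2^{-l_1}\le\sigma$. The total so far is at most $C\sigma\log(2+b/\sigma)$.

For a cell $J$ of the last grid, let $d_j^J\in[0,2]$ be the increment of $\alpha_j+\beta_j$ across $J$. Put $s_j=\operatorname{sign}c_j$. Nonnegativity gives $|e_j|\le s_je_j+2/n$. So the oscillation of $Z$ on $J$ is at most
$$\sum_j|e_j|d_j^J\le\sum_je_js_jd_j^J+8\sigma .$$
By (1), $E\max_J(\sum_je_js_jd_j^J)^2\le\sigma^2\sum_J\|d^J\|_n^2\le8\sigma^2$. This proves (b). ∎

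## C Key Tools and Proofs for Section 5

### C.1 Realizing a reduced problem on a network

**Definition C.1.** A *game* consists of finite sets $\mathcal X$ and $\mathcal Y$, a random pair $(\theta,U)$ with finitely many values, and three measures on $\mathcal X\times\mathcal Y$:

- a probability measure $\mu_\theta$, determined by the unknown state $\theta$;
- a signed measure $\tilde\mu_U$, determined by the observation $U$;
- a probability measure $\nu_U$ with full support, also determined by $U$.

All three have the uniform distribution as their $\mathcal X$-marginal. The game has *noise level* $\epsilon<|\mathcal X|^{-1/2}$ if, for all $g$,
$$E[\tilde\mu_U\mid\theta]=E[\nu_U\mid\theta]=\mu_\theta,\qquad E[(\tilde\mu_Ug-\mu_\theta g)^2\mid\theta]\le\epsilon^2\mu_\theta(g^2). \tag{5}$$
It is *positive* if $\tilde\mu_U=\nu_U$. When $\mathcal X$ is not mentioned, it is a single point.

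**Proposition C.2.** *Given a game of noise level $\epsilon$ and $\eta>0$, there are a network, covariates $X_i\in\mathcal X$, and a finitely supported prior with the following properties. Under the prior, the pairs $(\theta_a,Y(a))$ for $a=0,1$ are independent, and $\theta_a$ has the law of $\theta$.*

*(i) Some design has $R_{\rm ATE}\le\epsilon+\eta$ and weights of error level $\epsilon+\eta$. The weights are nonnegative if the game is positive.*

*(ii) The empirical distribution of $(X_i,Y_i(a))_{i\le n}$ is within $\eta$ of $\mu_{\theta_a}$ in TV.*

*(iii) For every assignment $w$, there are an arm $a$ and a garbling $U'$ of $U$ such that the law of $(\theta_a,(Y_i(a))_{i\in A_a(w)})$ is within $\eta$ of the law of $(\theta,U')$ in TV.*

*Proof.* Fix $\delta\in(0,1/4)$, small compared with $\eta$.

**Step 1 (Products).** Let $\Theta$ be the support of $\theta$, and let $\mathcal H=\Theta\times[L]$, with $L$ to be chosen. Write $\theta(h)$ for the first component of $h\in\mathcal H$. Draw independent variables $u_h$, where $u_h$ has the law of $U$ given $\theta=\theta(h)$.

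A *type* is a pair $(x,\xi)\in\mathcal X\times\mathcal Y^{\mathcal H}$. For $z\in\mathbb C$, put $\nu_{u,z}=(1-z)\nu_u+z\tilde\mu_u$. Define measures on types by
$$\lambda(x,\xi)=\frac1{|\mathcal X|}\prod_h\mu_{\theta(h)}(\xi_h\mid x),\qquad\Lambda_z(x,\xi)=\frac1{|\mathcal X|}\prod_h\nu_{u_h,z}(\xi_h\mid x).$$
Then $\lambda$ has full support, and $E\Lambda_z=\lambda$.

Let $\bar\epsilon=\epsilon|\mathcal X|^{1/2}<1$ and $D=\{z:|1-z|+\bar\epsilon|z|<1\}$. This set is bounded, open and convex, and it contains $(0,1]$. We claim that, for every real $g$,
$$E|\Lambda_zg|^2\le\lambda(g^2)\quad(z\in D),\qquad E(\Lambda_1g-\lambda g)^2\le\epsilon^2\lambda(g^2). \tag{6}$$

Fix $x$ and $h$, and consider the map $g\mapsto\nu_{u_h,z}(g\mid x)$ from $L^2(\mu_{\theta(h)}(\cdot\mid x))$ to $L^2(u_h)$. It fixes constants and sends centered functions to centered functions. On centered functions its norm is at most $|1-z|+\bar\epsilon|z|$. This follows from Jensen's inequality for $\nu$, and from (5) applied to functions supported on $\{x\}\times\mathcal Y$. The map is therefore a contraction for $z\in D$. Tensor products of Hilbert space contractions are contractions. Averaging over $x$ gives the first claim.

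For the second claim, order $\mathcal H$ and write $g=g_0(x)+\sum_hd_h$. Here $d_h$ depends on $(x,\xi_{\le h})$ and is centered under $\lambda$ given $(x,\xi_{<h})$. We have $\Lambda_1g_0=\lambda g$. Also $\Lambda_1d_h=\tilde\mu_{u_h}k_h$, where $k_h(x,\xi_h)$ is obtained from $d_h$ by integrating $\xi_{<h}$ against $\prod_{h'<h}\tilde\mu_{u_{h'}}(\cdot\mid x)$.

The function $k_h$ is determined by $u_{<h}$ and satisfies $\mu_{\theta(h)}k_h=0$. The contraction property gives $E\mu_{\theta(h)}(k_h^2)\le\lambda(d_h^2)$. By (5), the variables $\Lambda_1d_h$ are thus martingale differences with second moments at most $\epsilon^2\lambda(d_h^2)$. Summing over $h$ proves (6).

**Step 2 (Extrapolation).** Since $\nu_u$ has full support, there is $z_0\in(0,1)$ such that $\nu_{u,z}$ is a probability measure for all $u$ and all $z\in[0,z_0]$. Map $D$ conformally onto the unit disc, sending $1$ to $0$. The image of $[z_0/2,z_0]$ lies within some radius $\varrho<1$. Choose $r$ with $\varrho^r\le\delta$, and choose distinct points $z_1,\dots,z_r\in[z_0/2,z_0]$.

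If a bounded analytic function $H$ on $D$ vanishes at these points, division by a Blaschke product gives $|H(1)|\le\delta\|H\|_\infty$. By Hahn–Banach, evaluation at $1$ agrees on this subspace with a functional of norm at most $\delta$ on the whole space. The difference of the two functionals is a linear combination of the evaluations at the $z_l$. So there are $\alpha_1,\dots,\alpha_r$ with
$$\Big|H(1)-\sum_l\alpha_lH(z_l)\Big|\le\delta\|H\|_\infty$$
for all bounded analytic $H$. For functions that are real on the real axis, we may replace the $\alpha_l$ by their real parts.

Apply this to the polynomials $H(z)=E[\psi\,\Lambda_zg]$, with $\psi$ real and $E\psi^2=1$. By (6),
$$\Big\|\sum_l\alpha_l\Lambda_{z_l}g-\lambda g\Big\|_{L^2}\le(\epsilon+\delta)\,\lambda(g^2)^{1/2}. \tag{7}$$
For a positive game, use $r=1$ and $z_1=\alpha_1=1$ instead. In both cases each $\Lambda_{z_l}$ is a probability measure, and the $z_l$ and $\alpha_l$ do not depend on $L$.

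**Step 3 (Hiding the coordinate).** Choose $k$ with $(1+\sum_l\alpha_l^2)/k\le\delta^2$. Given $(u_h)$, form a list $B$ by drawing $k$ independent types from each $\Lambda_{z_l}$, and give these types weight $\alpha_l/k$. Form a list $B'$ of $k$ further independent types from $\lambda$, with weight $1/k$. Every draw has marginal law $\lambda$.

Fix a list $S$ of types, and let $h=(\theta,\ell)$ with $\ell$ independent and uniform on $[L]$. Call $S$ *good* if the law of $(\theta,(\xi_h)_{(x,\xi)\in S})$ is within $\delta$ in TV of the law of $(\theta,U')$, for some garbling $U'$ of $U$. Sublists of good lists are good.

The $x$-labels in $B$ are independent of $(u_h)$. Given these labels, the columns $(\xi_h)_{(x,\xi)\in B}$ are independent across $h$. Column $h$ is generated from $u_h$ by a kernel that does not depend on $h$, and its finite range does not depend on $L$. By the law of large numbers over $\ell$, the list $B$ is good with probability tending to one as $L\to\infty$. The same follows for a single draw from $\lambda$.

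Fix $L$ so that, with probability at least $1-\delta$, the list $B$ and each single member of $B'$ are good. Call such a pair $(B,B')$ good.

**Step 4 (Sparsification).** Let $V$ contain $\lceil N\lambda(x,\xi)\rceil$ vertices of each type $(x,\xi)$. Replace each type in $B$ and $B'$ by an independent uniform vertex of that type. The marginal probability of each vertex is $(1+o(1))/|V|$, uniformly as $N\to\infty$.

Let $\beta,\beta'\in\mathbb R^V$ be the weight vectors of $B$ and $B'$, minus the uniform distribution. Write $|g|$ for the root mean square of $g$ on $V$. Apply (7) to the type averages of $g$, and bound the sampling variance using the choice of $k$. For large $N$,
$$\|\beta^\top g\|_{L^2}\le(\epsilon+3\delta)|g|,\qquad\|\beta'^\top g\|_{L^2}\le2\delta|g|. \tag{8}$$

Draw $T=\lceil N\log^2N\rceil$ independent pairs $(B,B')$. We use the matrix Chernoff bound (Tropp, 2012). Consider independent positive semidefinite $d\times d$ matrices of norm at most $R$, whose expected sum has norm at most $s$. Their sum has norm above $(1+\delta)s$ with probability at most $d\exp(-\delta^2s/(3R))$.

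Apply this to $\beta\beta^\top$ and $\beta'\beta'^\top$. Here $R=O(1)$ and $s\asymp\log^2N$. With probability tending to one, (8) therefore holds for a uniform choice among the $T$ pairs, up to a factor $1+\delta$.

Consider the bipartite incidence graph between vertices and pairs. Given the types, the vertices drawn are independent, and each takes any specified value with probability $O(1/N)$. For $2\le s\le4$, the expected number of cycles of length $2s$ is thus $O(T^sN^sN^{-2s})=o(T)$. The expected number of pairs with a repeated vertex is also $o(T)$.

Delete every pair that is not good, repeats a vertex, or lies on a cycle of length at most $8$. For large $N$, some realization satisfies the Chernoff bounds and loses at most $2\delta T$ pairs. Fix it. For a uniformly chosen retained pair, (8) holds with constants $\epsilon+C\delta$ and $C\delta$, where $C$ is absolute.

**Step 5 (The network).** Call two vertices *compatible* if one lies in $B$ and the other in $B'$, for some retained pair. No vertex is compatible with itself. Replace each vertex by a cluster of $M$ units. For every two incompatible vertices, including a vertex and itself, add one *connector* unit adjacent to all units of their clusters. There are no other edges. Take $M$ so large that the connectors form at most a fraction $\delta^2$ of the units.

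The design picks a retained pair uniformly. It treats the clusters in $B$ and their adjacent connectors, and nothing else. The clusters in $B$ then lie in $A_1$, and those in $B'$ lie in $A_0$. Spread each vertex weight evenly over its cluster, with a minus sign for $B'$.

Let $|g_a|$ be the root mean square of $g\in\mathbb R^I$ in arm $a$. Omitting the connectors changes the mean of that arm by $O(\delta)|g_a|$. Hence, with a new absolute constant,
$$\|e^\top g\|_{L^2}\le(\epsilon+C\delta)|g_1|+C\delta|g_0| .$$
This proves (i).

For the prior, draw $h_a=(\theta_a,\ell_a)$ as in Step 3, independently for the two arms. A unit in a cluster of type $(x,\xi)$ has $X_i=x$ and $Y_i(a)=\xi_{h_a}$. Connectors receive fixed values. Under $\lambda$, the pair $(x,\xi_h)$ has law $\mu_{\theta(h)}$. For large $N$ this proves (ii).

For (iii), fix any $w$. Let $V_a$ be the set of vertices whose cluster meets $A_a(w)$. A connector receives only one assignment, so every vertex of $V_1$ is compatible with every vertex of $V_0$. It suffices to show that the types in one of these two sets form a good list.

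This is clear if one set is empty. Otherwise, if one set is a single vertex, that vertex belongs to a retained pair and is good.

Suppose finally that both sets have at least two vertices. Any two edges of the complete bipartite graph between them then lie on a common 4-cycle. Each edge comes from a unique retained pair, because the incidence graph has no 4-cycle. If two consecutive edges of a 4-cycle came from different pairs, the incidence graph would contain a cycle of length at most $8$. So all the edges come from one pair $(B,B')$. Hence $V_1\subset B$ or $V_0\subset B$, and $B$ is good. ∎

**Transfer of lower bounds.** Fix $w$, and take the arm $a$ from (iii). The outcomes of the other arm are independent of $(\theta_a,Y(a))$, so revealing all of them supplies only independent randomness. An estimator of $\Delta$ then becomes an estimator of the empirical distribution in arm $a$, with the same error. By (ii) and (iii), it yields a randomized estimator of $\mu_\theta$ based on $U$. Errors change by $O(\eta)$, and probabilities change by at most $\eta$.

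For a finite class $\mathcal F$, estimates may be truncated to the ranges of the functions, so expected losses also change by $O(\eta)$. The constants depend only on $\max|f|$. Since this holds for every $w$, lower bounds for the game hold for every design on the network, up to $O(\eta)$.

### C.2 Two games

**Lemma C.3 (Lattice game).** *Let $\rho$ be a probability measure with full support on a finite set. Let $\zeta_1,\dots,\zeta_S$ be signed measures of total mass zero, and let $s$ be a random index with $E(\zeta_sg)^2\le\rho(g^2)$ for all $g$. Suppose that $L\ge2$ is an integer, that $\epsilon,\delta\in(0,\frac12]$, and that $\epsilon L\sum_t|\zeta_t|\le\delta\rho$ pointwise. Then there is a positive game of noise level $\epsilon/\sqrt{1-\delta}$ in which, for every $\mathcal F$, every randomized estimator satisfies*
$$E\|\hat\mu-\mu_\theta\|_{\mathcal F}\ge(1-1/L)\,\epsilon\,E\|\zeta_s\|_{\mathcal F}.$$

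*Proof.* For $k\in[-L,L]^S$, put $\mu_k=\rho+\epsilon\sum_tk_t\zeta_t\ge(1-\delta)\rho$. Let $\theta$ be uniform on $\{-L+1,-L+3,\dots,L-1\}^S$, independently of $s$. Obtain $\theta'$ by adding an independent fair sign to coordinate $s$. Set $U=(s,\theta')$ and $\tilde\mu_U=\nu_U=\mu_{\theta'}$. Then (5) holds with the stated noise level.

Given $s$, we have $|\theta'_s|<L$ with probability $1-1/L$. In that case the posterior of $\mu_\theta$ is uniform on the two measures $\mu_{\theta'}\pm\epsilon\zeta_s$. The triangle inequality finishes the proof. ∎

The next fact is due to Jakobsen et al. (2016). We include a short proof.

**Lemma C.4.** *Let $V$ be a finite ordered set, $k\le|V|$ and $\kappa>0$. There are $m$ and a random strictly increasing map $\iota:V\to[m]$ such that, for all $k$-subsets $S,S'$ of $V$, the laws of $\iota(S)$ and $\iota(S')$ are within $\kappa$ in TV.*

*Proof.* Let $\varphi=(\varphi_{S,S'})$ be a family of $[0,1]$-valued functions on the $k$-subsets of $[m]$. Consider the payoff
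$$\sum_{S,S'}\big[\varphi_{S,S'}(\iota S)-\varphi_{S,S'}(\iota S')\big].$$
Color each $k$-subset of $[m]$ by its vector of $\varphi$-values, rounded down to multiples of $\kappa\binom{|V|}k^{-2}$. The number of colors does not depend on $m$. For large $m$, Ramsey's theorem therefore gives, for every $\varphi$, a map $\iota$ with payoff at most $\kappa$.

By the minimax theorem, one random $\iota$ has expected payoff at most $\kappa$ against all $\varphi$. The supremum over $\varphi$ of the expected payoff is the sum of the TV distances. ∎

**Lemma C.5 (Nested game).** *For every $\epsilon\in(0,1/4)$ there is a game on some $[m]$, of noise level $\epsilon$, with the following properties. The distribution function $F_\theta$ of $\mu_\theta$ has no jump larger than $\epsilon$. All randomized estimators $\hat F,\hat y$ based on $U$ satisfy*
$$P\big(\|\hat F-F_\theta\|_\infty\le\tfrac14-\epsilon\big)\le\epsilon,\qquad P\big(|F_\theta(\hat y)-\tfrac12|\le\delta\big)\le2\delta+\epsilon\quad(\delta\ge0).$$

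*Proof.* Fix a large integer $Q$, and then an integer $r\ge16$ that is large in terms of $Q$. Constants in $O(\cdot)$ depend only on $Q$. Put
$$\kappa=r^{-1/2},\qquad k=(2Q-1)(r-1)+1,\qquad d=r^2 .$$
Let $V$ be the ordered union of cells $E_0<E_1<\dots<E_{r+1}$. Each cell is a copy of $[k]^d$ in lexicographic order. Let $\mu$ be uniform within cells, with mass $\kappa$ on each end cell and mass $(1-2\kappa)/r$ on each other cell.

**Step 1 (A nested word).** Let $t_1,\dots,t_Q$ be independent and uniform on $[r]$. Define words in the letters $+,-,*$, with exponents denoting repetition:
$$\omega_{Q+1}=*,\qquad\omega_Q=+^{t_Q-1}\,[\,*\,]\,+^{r-t_Q},$$
$$\omega_l=+^{t_l-1}\,\big[-^{t_l-1}\ \omega_{l+1}\ -^{r-t_l}\big]\,+^{r-t_l}\qquad(l<Q).$$
The brackets only mark subwords. The word $\omega_1$ has $k$ letters. Give the letters $\pm$ weight $\pm1/(r-1)$, and give $*$ weight zero.

For $l\le Q$, the word $\omega_l$ has total weight one. The following three *groups* each have total weight zero: the part of $\omega_1$ before $\omega_l$, the bracketed part of $\omega_l$, and the part of $\omega_1$ after $\omega_l$.

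Let $J$ be uniform on $[Q]$ and independent of $t$. Place the letters of $\omega_1$ in $V$ as follows.

- Put the $r-1$ pluses of $\omega_J$ outside its bracket, in order, at independent uniform points of the cells $E_s$ with $s\in[r]\setminus\{t_J\}$.
- Put the three groups for $l=J$ in $E_0$, $E_{t_J}$ and $E_{r+1}$, respectively.
- To place a group in its cell, choose a uniform length in $\{0,\dots,d-1\}$ and a uniform prefix of that length. Put the $i$th letter at the string formed by this prefix, the digit $i$, and independent uniform remaining digits.

The placement preserves the order of the letters. Let $S$ be the set of $k$ points used, $\tilde\mu$ the signed measure given by their weights, and $y_*$ the position of $*$. Both $\tilde\mu$ and $y_*$ are functions of $(t,S)$.

**Step 2 (Every fixed average is accurate).** We claim that
$$E[(\tilde\mu g-\mu g)^2\mid J]=O(\kappa)\,\mu(g^2),\qquad\mathrm{TV}\big(\mathrm{Law}(y_*\mid J),\mu\big)=O(\kappa). \tag{9}$$

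Condition on $(J,t)$, and consider a group placed in a cell $E_s$. Let $|g|_s$ be the root mean square of $g$ on that cell. Let $\bar g$ be the mean of $g$ over strings with the chosen prefix, and $\bar g_i$ its mean over those whose next digit is $i$. The martingale that reveals one digit at a time has orthogonal increments, so
$$E\sum_{i=1}^k(\bar g_i-\bar g)^2\le\frac kd\,|g|_s^2. \tag{10}$$

The weights $a_i$ of the group sum to zero. Given the prefix, the group's contribution to $\tilde\mu g$ therefore has mean $\sum_ia_i(\bar g_i-\bar g)$. Its expected conditional variance is at most $k(r-1)^{-2}|g|_s^2$. By Cauchy–Schwarz and (10), its second moment is at most
$$\Big(\frac{k^2}{(r-1)^2d}+\frac k{(r-1)^2}\Big)|g|_s^2=O(\kappa^2)\,|g|_s^2 .$$
For the end cells, $|g|_s^2\le\mu(g^2)/\kappa$. For the middle group, the average of $|g|_{t_J}^2$ over $t_J$ is at most $2\mu(g^2)$.

The remaining $r-1$ pluses have conditional variance $O(1/r)\mu(g^2)$. Their conditional mean is $\mu(g\mid A)$ for a set $A$ with $\mu(A)\ge1-3\kappa$. By Cauchy–Schwarz,
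$$(\mu(g\mid A)-\mu g)^2\le\frac{1-\mu(A)}{\mu(A)}\,\mu(g^2).$$
This proves the first part of (9).

By (10), the law of $y_*$ given $(J,t)$ is within $\sqrt{k/d}=O(\kappa)$ in TV of the uniform law on $E_{t_J}$. Averaging over $t_J$ proves the second part.

**Step 3 (The true level is hidden).** Take $\iota$ from Lemma C.4, independent of everything above. Set
$$\theta=(J,\iota),\qquad U=(t,\iota(S)),$$
and push $\mu$, $\tilde\mu$ and $y_*$ forward by $\iota$. The image of $\mu$ is $\mu_\theta$. The other two images are functions of $U$, and (9) holds for them given $\theta$.

For a fixed $k$-set $S_0$, the law of $(J,U)$ is within $\kappa$ of that of $(J,t,\iota(S_0))$. In the latter law, $J$ is independent of the rest. Hence any disjoint events $\mathcal A_1,\dots,\mathcal A_Q$, determined by $U$ and independent randomness, satisfy
$$P(\mathcal A_J)\le1/Q+\kappa. \tag{11}$$

Let $I_l$ be the smallest real interval containing the points that carry the letters of $\omega_l$. The intervals $I_1\supset\dots\supset I_{Q+1}$ are functions of $U$. The word $\omega_J$ begins in $E_1$ and ends in $E_r$, and $\omega_{J+1}$ lies in $E_{t_J}$. Therefore:

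- $F_\theta\le2\kappa$ to the left of $I_J$;
- $F_\theta\ge1-2\kappa$ to the right of $I_J$;
- $|F_\theta-t_J/r|\le2\kappa$ at all points within distance $\frac12$ of $I_{J+1}$.

Let $\mathcal A_l$ be the event that $\hat F<\frac14$ to the left of $I_l$, that $\hat F>\frac34$ to the right of $I_l$, and that $|\hat F-t_l/r|<\frac14$ within distance $\frac12$ of $I_{l+1}$.

These events are disjoint. Indeed, for $l<l'$, compare the values of $\hat F$ at the two points at distance $\frac12$ from $I_{l'}$. They differ by more than $\frac12$ on $\mathcal A_{l'}$, and by less than $\frac12$ on $\mathcal A_l$. An error smaller than $\frac14-2\kappa$ implies $\mathcal A_J$. So (11) gives
$$P\big(\|\hat F-F_\theta\|_\infty<\tfrac14-2\kappa\big)\le1/Q+\kappa. \tag{12}$$

Next, let $\delta<\frac12-2\kappa$. If $|F_\theta(\hat y)-\frac12|\le\delta$, then either $\hat y\in I_J\setminus I_{J+1}$ or $|t_J/r-\frac12|\le\delta+2\kappa$. The sets $I_l\setminus I_{l+1}$ are disjoint, so (11) gives
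$$P\big(|F_\theta(\hat y)-\tfrac12|\le\delta\big)\le2\delta+1/Q+6\kappa. \tag{13}$$
For larger $\delta$, this bound is trivial.

**Step 4 (Exact unbiasedness).** Three small changes produce a game in the sense of Definition C.1.

1. Given $\theta$, couple $\iota(y_*)$ with a point $y'\sim\mu_\theta$, so that they differ with probability $O(\kappa)$. Append $y'$ to $U$.
2. Let $\beta_\theta=E[\tilde\mu\mid\theta]-\mu_\theta$. It has total mass zero, and $(\beta_\theta g)^2=O(\kappa)\mu_\theta(g^2)$ by (9). On an independent event of probability $\sqrt\kappa$, append $\theta$ to $U$ and subtract $\beta_\theta/\sqrt\kappa$ from $\tilde\mu$. Now $\tilde\mu$ is unbiased, with mean squared error $O(\sqrt\kappa)\mu_\theta(g^2)$.
3. Mix each of $\mu_\theta$, $\tilde\mu$ and $\delta_{y'}$ with the uniform law on $[m]$, giving the uniform law weight $\kappa$. Take the third mixture as $\nu_U$.

Condition (5) now holds with noise level $O(\kappa^{1/4})$. The new observation equals a fixed function of the old one, except with probability $O(\sqrt\kappa)$. The function $F_\theta$ has moved by at most $\kappa$, and its jumps are at most $2\kappa$. The lemma follows from (12) and (13) by choosing $Q$, and then $r$, large enough. ∎

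### C.3 Proofs for Section 5

**Proof of Theorem 5.1.** Apply Proposition C.2 to the game of Lemma C.5, with $\epsilon=\varepsilon/2$ and $\eta=\varepsilon/8$. Property (i) gives (a), and property (ii) bounds the jumps of $F_0$ and $F_1$.

Fix an assignment and take the arm $a$ from (iii). We have $\|F_a-F_{\theta_a}\|_\infty\le\eta$. By the transfer argument, the two probabilities in (b) are at most $\epsilon+\eta$ and $2(\delta+\eta)+\epsilon+\eta$, respectively. Averaging over the assignment proves (b) for every design. ∎

**Proof of Theorem 5.2.** The upper bound follows from Theorem 4.1. For the lower bound, fix $0<\Gamma'<\Gamma(\mathcal F)$. Let $\mathcal K$ be the set of positive semidefinite kernels on $\mathcal Y$ with diagonal at most one. It is convex, and compact in the product topology.

Let $K\in\mathcal K$ have feature map $\phi$. Suppose that $(\zeta f)^2\le\Gamma'^2\,\zeta^\top K\zeta$ for all $f\in\mathcal F$ and all finitely supported $\zeta$ of total mass zero. Then $\sum_y\zeta(y)\phi(y)\mapsto\zeta f$ is a functional of norm at most $\Gamma'$. The Riesz theorem gives a representation (2) with constant $\Gamma'$, which is impossible.

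So, after rescaling $\zeta$, every $K\in\mathcal K$ has a pair $(\zeta,f)$ with
$$2\,\zeta f-\zeta^\top K\zeta>\Gamma'^2 .$$
By compactness, finitely many pairs $(\zeta_s,f_s)$ suffice for all $K$. Restrict $\mathcal Y$ to their supports and $\mathcal F$ to the functions $f_s$. The minimax theorem gives a random index $s$ with
$$2E\zeta_sf_s-\tau>\Gamma'^2,\qquad\text{where }\tau=\max_{K\in\mathcal K}E\,\zeta_s^\top K\zeta_s>0 .$$
Hence $E\zeta_sf_s>\Gamma'\sqrt\tau$. Rescale the $\zeta_s$ so that $\tau=1$.

By semidefinite duality, there is a diagonal matrix of trace one that dominates $E\zeta_s\zeta_s^\top$. Its diagonal is a probability measure $\rho$ with $E(\zeta_sg)^2\le\rho(g^2)$. Discard indices of probability zero, and restrict $\mathcal Y$ to the support of $\rho$.

Apply Lemma C.3 with $\epsilon$ small enough in terms of $L$ and $\delta$, and then apply Proposition C.2. The resulting network satisfies
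$$\frac{R_{\mathcal F}(G)}{R_{\rm ATE}(G)}\ge\frac{(1-1/L)\,\epsilon\,\Gamma'-O(\eta)}{\epsilon/\sqrt{1-\delta}+\eta}.$$
Letting $\eta\to0$ shows that the supremum over networks is at least $(1-1/L)\sqrt{1-\delta}\,\Gamma'$. Now let $L\to\infty$, $\delta\to0$ and $\Gamma'\uparrow\Gamma(\mathcal F)$. ∎

**Proof of Theorem 5.3.**

*Upper bounds.* The estimator $\sum_jc_j\mathbf 1\{\gamma_j(y)\ge\frac12\}$ uses no data. Every misclassified index contributes at least $1/(4n)$ to (4), so its uniform error is at most $4b$. Thus $\Psi\le4b$. Together with Theorem 4.2(b), this gives
$$\Psi_+\lesssim\min\{b,\ \sigma\log(2+b/\sigma)\}\asymp\sigma\log(1+b/\sigma).$$

*Stratification.* Start from a game on $[m]$ of noise level $\epsilon$, in which every estimator has $E\|\hat F-F_\theta\|_\infty\ge\ell$. Put $K=\lceil3/b\rceil$ and $\mathcal X=[K]$. Give the strata independent states $\theta_x$, and give stratum $x$ the conditional law $\mu_{\theta_x}$.

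The new observation consists of a uniform stratum $x_0$, an observation of the original game in that stratum, and the states of all other strata. In stratum $x_0$, use the original $\tilde\mu$ and $\nu$. In every other stratum, set both equal to $\mu_{\theta_x}$. Given the states, the mean squared error for $g$ is at most
$$\frac1K\sum_x\frac{\epsilon^2}{K^2}\,\mu_{\theta_x}\big(g(x,\cdot)^2\big).$$
So the new game has noise level $\epsilon/K<K^{-1/2}$. It is positive if the original game is.

Identify $(x,y)$ with the real outcome $m(x-1)+y$. On the range of stratum $x_0$, the distribution function is $(x_0-1+F_{\theta_{x_0}})/K$. The expected uniform error is therefore at least $\ell/K$.

Apply Proposition C.2, and predict each outcome of unit $i$ by the point mass at $mX_i$. At any threshold, only one stratum has nonzero residuals. The Brier score is thus at most $2(1/K+\eta)\le b$ for small $\eta$. We obtain a network with weights of error level $\epsilon/K+\eta$, on which every design has risk at least $\ell/K-O(\eta)$.

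*General weights.* Use Lemma C.5 with $\epsilon=\min\{\sigma,\frac18\}$. Then $\ell\ge\frac1{10}$, and hence $\Psi\gtrsim1/K\gtrsim b$.

*Nonnegative weights.* Let $\epsilon\in(0,\frac12]$ and $k=\lfloor(2\epsilon)^{-1/2}\rfloor$. Let $\rho$ be uniform on $[3k]$, let $s$ be uniform on $\{k+1,\dots,2k\}$, and put
$$\zeta_s=\frac17\sum_{h=1}^k\frac{\delta_{s-h}-\delta_{s+h}}h .$$
The classical bound $|\sum_{h\le k}h^{-1}\sin h\omega|\le2$ and Parseval's identity give $E(\zeta_sg)^2\le\frac{48}{49}\rho(g^2)$. Moreover, $\sum_s|\zeta_s|\le k^2\rho$ and $\zeta_s((-\infty,s])\ge\frac17\log(k+1)$.

Apply Lemma C.3 with $L=2$, $\delta=\frac12$ and step size $\epsilon/2$. It gives a positive game of noise level at most $\epsilon$, with
$$\ell\ge\frac\epsilon{28}\log(k+1)\gtrsim\epsilon\log(1/\epsilon).$$
Choose $\epsilon=\frac12\min\{1,K\sigma\}$ and stratify. For small $\eta$, the weights have error level at most $\sigma$. Since $3/b\le K\le4/b$, every design has risk at least a constant times
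$$\frac\epsilon K\log\frac1\epsilon\ \gtrsim\ \sigma\log(1+b/\sigma).\qquad∎$$
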